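# Certainty Equivalence Without Curvature Assumptions: Quadratic Regret and Minimax Rates for Nonlinear Control

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Physical systems are often controlled by fitting a model to data and optimizing as though the model were exact. In linear-quadratic control, a model error $\delta$ costs only $O(\delta^2)$. Extensions to nonlinear systems assume a margin or a curvature bound at the unknown optimum. We show that no such assumption is needed for deterministic control-affine systems in continuous time. Over a finite horizon, if the action penalty is strongly convex and the initial state has a bounded density, planning in a smooth model with $C^1$ error $\delta$ has expected regret $O(\delta^2)$. The system may be underactuated and the state cost nonconvex. Replanning on an arbitrary schedule has regret $O(\delta^2\log(1/\delta))$. We then determine the minimax regret of learning from $n$ offline samples of a model with Hölder smoothness $s$ in dimension $d$. It is of order $n^{-(2s-2)/(2s+d)}$ for $s>2$ and $(\log n/n)^{s/(2s+d)}$ for $1<s<2$.

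**INDEX TERMS** Certainty Equivalence, Learning for Control, Minimax Rates, Reinforcement Learning.

## I. INTRODUCTION

Robots, vehicles and chemical plants are rarely known well enough to be controlled from first principles alone. A common remedy is *certainty equivalence*: estimate the dynamics and the cost, and apply the control that is optimal for the estimate. Much of model-based Reinforcement Learning (RL) and Model Predictive Control (MPC) follows this rule. Its sample efficiency depends on how model error turns into excess cost, which we call regret.

The general answer is the simulation lemma [1], which bounds regret linearly in the model error. For linear-quadratic problems the dependence is quadratic [2], and the regret after $n$ samples improves from $n^{-1/2}$ to $n^{-1}$. Nonlinear problems have an obstruction. A vehicle facing an obstacle may have two almost equally good routes, and an arbitrarily small error can select the wrong one. Existing fast rates exclude or limit such ties by assumption [3]–[6]. These assumptions concern the solution of the unknown problem, so they are hard to check, and their constants are not controlled by the smoothness of the model. This raises the question of whether the quadratic law holds without them.

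We prove that it does for continuous-time control-affine systems. An almost optimal control is nearly determined by its initial costate, a vector with the dimension of the state. Randomness in the initial state is therefore enough to make near-ties rare over the entire horizon.

**Contributions.**

1. We prove global quadratic growth of the cost around the optimal control, outside a quantifiably small set of initial states. This gives regret $O(\delta^2\log(1/\delta))$ for every replanning schedule.
2. We prove that optimal controls are Lipschitz in the model on average over the initial state. This gives the sharp regret $O(\delta^2)$ for planning once, and shows that the average optimal value is differentiable in the model.
3. We obtain matching upper and lower bounds for nonparametric offline learning at every smoothness $s>1$, except for a logarithmic gap at $s=2$.

**Organization of the paper.** Section II reviews earlier work and Section III states the problem. Section IV collects the costate estimates. Sections V and VI establish the two regret bounds, and Section VII derives the statistical rates. Section VIII tests the hypotheses on examples. Complete proofs are in the appendix.

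## II. LITERATURE REVIEW

### A. CERTAINTY EQUIVALENCE AND FAST RATES

Mania, Tu and Recht [2] proved the quadratic law for linear-quadratic control. Szpruch, Treetanthiploet and Zhang [7] obtained a quadratic performance gap in continuous time for linear dynamics with convex costs. For nonlinear dynamics, the analyses in [3], [4] require the optimal controller to vary smoothly with the model, as ensured by a nondegenerate policy Hessian. Duan and Wainwright [5] derive $1/n$ rates from stability conditions, which they verify under curvature of the optimal $Q$-functions. For finite action sets, Hu, Kallus and Uehara [6] use a margin condition. Perturbation bounds for nonlinear MPC rely on second-order sufficient conditions [8]. Recent logarithmic regret bounds for discretized diffusions use regularity criteria on fitted values and Bellman residuals [9].

### B. SENSITIVITY OF OPTIMAL CONTROLS

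It is classical that value functions of smooth control problems are semiconcave. For a sufficiently smooth Hamiltonian, the optimal trajectory is unique wherever the value is differentiable [10, Ch. 7]. Theorem V.1 makes this uniqueness quantitative. Semiconcavity also underlies $L^1$ error estimates for Hamilton–Jacobi equations [11]. In one dimension, the gradient estimate in our proof of Theorem VI.1 parallels the Lipschitz dependence of a scalar conservation law on its flux [12].

### C. REGULARIZATION BY RANDOMNESS

In static optimization, a random linear term stabilizes the minimizer. This gives margin conditions in contextual linear optimization [13] and the $L^1$ stability of nonconvex follow-the-perturbed-leader [14], the closest static analogue of Theorem VI.1. Those arguments perturb every coordinate of the decision. In control, the decision is a function of time, and the random initial state has only $d$ coordinates.

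To our knowledge, these works leave open whether nonlinear systems obey a quadratic regret bound that is uniform over a smoothness class, and what the resulting minimax rate is.

## III. PRELIMINARIES

**Notation.** Functions of the state $x\in\mathbb R^d$ are $\mathbb Z^d$-periodic, and $\int\cdot\,dx$ is taken over $[0,1]^d$. We write $|\cdot|$ for the Euclidean or operator norm and $\|\cdot\|$ for the norm of $L^2(0,T)$. For a function $\phi(t,x)$ that is measurable in $t$ and $C^1$ in $x$, set

$$\|\phi\|_0=\sup|\phi|,\qquad \|\phi\|_1=\|\phi\|_0+\sup|\nabla_x\phi|,\qquad \|\phi\|_2=\|\phi\|_1+\sup_t\operatorname{Lip}_x(\nabla_x\phi).$$

For tuples we take the maximum over the components. Constants $C$ may change between lines. They depend only on the dimensions, the horizon and the quantities in the standing assumptions.

### A. CONTROL-AFFINE SYSTEMS

A *model* is a tuple $m=(f,G,c,g)$ with $\|m\|_1<\infty$. Let $\mathcal U$ be the set of measurable controls $u:[0,T]\to\mathbb A$. The state and cost are given by

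$$\dot X_t=f(t,X_t)+G(t,X_t)u_t,\qquad X_0=x,$$

$$J_m(x,u)=\underbrace{\int_0^Tc(t,X_t)\,dt+g(X_T)}_{\Phi_m(x,u)}+\int_0^T\ell(u_t)\,dt.$$

**Assumption III.1 (Actions).** The set $\mathbb A\subset\mathbb R^k$ is compact and convex. The known penalty $\ell$ is continuous and $\lambda$-strongly convex, with $\lambda>0$.

**Assumption III.2 (Initial state).** The law $\mu$ of $x$ has a density on $[0,1]^d$ bounded by $\bar\mu$.

Both assumptions hold throughout. We fix $L$ and write $\mathcal M=\{m:\|m\|_2\le L\}$. Periodicity only avoids boundary terms: a problem whose trajectories stay in a bounded set can be cut off, rescaled and periodized.

The optimal value and its average are

$$V_m(x)=\min_{u\in\mathcal U}J_m(x,u),\qquad F(m)=\int V_m\,d\mu .$$

The minimum exists because $\mathcal U$ is weakly compact, $\Phi_m(x,\cdot)$ is weakly continuous on it, and the penalty is weakly lower semicontinuous. We denote a minimizer by $u_m(x)$, with ties broken by any measurable rule. The regret of a control is

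$$R_m(x,u)=J_m(x,u)-V_m(x).$$

### B. CERTAINTY-EQUIVALENT CONTROL

Given an estimate $\widehat m$, the controller that *plans once* applies $u_{\widehat m}(x)$. A *replanning* controller uses times $0=t_0<\dots<t_S<T$. At each $t_j$ it measures the true state, solves the problem on $[t_j,T]$ in the model $\widehat m$, and follows the solution until the next planning time.

### C. PROBLEM STATEMENT

We seek guarantees with three properties.

**(P1) Quadratic regret:** the bound scales with the square of the model error.

**(P2) Uniformity:** one constant serves all of $\mathcal M$, with no condition on the optimal controls.

**(P3) Statistical optimality:** the resulting learning rate has a matching lower bound.

## IV. THE COSTATE PERSPECTIVE

Let $H_m(t,x,p,a)=\langle p,f(t,x)+G(t,x)a\rangle+c(t,x)$, which is linear in $m$. The costate of $(m,x,u)$ solves

$$-\dot p_t=\nabla_xH_m(t,X_t,p_t,u_t),\qquad p_T=\nabla g(X_T). \tag{1}$$

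Pairing $p$ with the linearized state equation gives the usual first variations,

$$\nabla_x\Phi_m=p_0,\qquad (\nabla_u\Phi_m)_t=G(t,X_t)^\top p_t. \tag{2}$$

In a model direction $e=(e_f,e_G,e_c,e_g)$, it gives

$$\Psi_m[e](x,u):=\frac{d}{d\theta}\Big|_{\theta=0}J_{m+\theta e}(x,u)=\int_0^TH_e(t,X_t,p_t,u_t)\,dt+e_g(X_T). \tag{3}$$

In this section $m\in\mathcal M$ and $\|m'\|_1\le L+1$. The pair $(X',p')$ belongs to $(m',x',u')$.

**Lemma IV.1 (Dependence on the data).** Let $D_0=|x-x'|+\|u-u'\|$. Then

$$\sup_t|X_t-X'_t|\le C(D_0+\|m-m'\|_0),\qquad \sup_t|p_t-p'_t|\le C(D_0+\|m-m'\|_1), \tag{4}$$

$$|\Psi_m[e](x,u)-\Psi_{m'}[e](x',u')|\le C\big(\|e\|_1D_0+\|e\|_1\|m-m'\|_0+\|e\|_0\|m-m'\|_1\big), \tag{5}$$

$$|J_m(x,u)-J_{m'}(x,u)|\le C\|m-m'\|_0. \tag{6}$$

Inequality (6) needs only $\|m\|_1\le L$, and no bound on $m'$.

By (2) and (4), $\Phi_m$ has a Lipschitz gradient. Hence there is a constant $K$ such that $V_m-K|\cdot|^2/2$ is concave for all $m\in\mathcal M$, since it is a minimum of concave functions.

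As in [15], we express the greedy action through the maximizer in the Fenchel conjugate of the penalty:

$$\alpha(z)=\arg\max_{a\in\mathbb A}\{-\langle z,a\rangle-\ell(a)\}.$$

This map is $1/\lambda$-Lipschitz. The *residual* of a control is $\rho_t=u_t-\alpha(G(t,X_t)^\top p_t)$, and $\rho'$ is defined in the same way from $(m',x',u')$.

**Lemma IV.2 (Approximate maximum principle).** We have $\|\rho\|^2\le CR_m(x,u)$.

**Lemma IV.3 (The initial costate determines the control).** We have

$$\|u-u'\|\le C\big(|x-x'|+|p_0-p'_0|+\|m-m'\|_1+\|\rho\|+\|\rho'\|\big). \tag{7}$$

The last lemma comes from integrating (1) forward in time. It uses no controllability.

If $V_m$ is differentiable at $x$ and $u$ is optimal, then $J_m(\cdot,u)-V_m$ attains its minimum at $x$, so $p_0=\nabla V_m(x)$. Lemmas IV.2 and IV.3 then show that the optimal control at $x$ is unique.

## V. CURVATURE FROM THE INITIAL STATE

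The first theorem shows that a curvature condition with a margin-type tail holds in every model.

**Theorem V.1 (Quadratic growth).** For each $m\in\mathcal M$ there is a measurable function $M\ge1$ with $\mu(M>\tau)\le C/\tau$ for all $\tau>0$, such that, whenever $M(x)<\infty$,

$$\|u-u_m(x)\|^2\le M(x)\,R_m(x,u)\qquad\text{for all }u\in\mathcal U. \tag{8}$$

*Proof sketch.* The Hessian of $V_m$ is a measure of bounded mass. By the maximal inequality, $V_m$ is touched from below at most points by a paraboloid of moderate opening. At such a point, a control with small regret has initial costate close to $\nabla V_m(x)$, and Lemma IV.3 applies. Appendix B gives the details. ∎

**Theorem V.2 (Replanning).** Let $m\in\mathcal M$ and $\|\widehat m-m\|_1\le\delta\le1$. For every finite replanning schedule, possibly depending on $x$, the executed control $\widehat u(x)$ satisfies

$$R_m(x,\widehat u(x))\le C\min\{\delta,\,M(x)\delta^2\},\qquad \int R_m(x,\widehat u(x))\,d\mu\le C\delta^2\big(1+\log(1/\delta)\big).$$

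The function $M$ depends only on the true model. Outside one fixed set of initial states of probability $\eta$, the regret is therefore at most $C\delta^2/\eta$, simultaneously for all estimates and all schedules.

## VI. SMOOTHNESS OF THE AVERAGE VALUE

The function $M$ need not be integrable, as Section VIII shows. To remove the logarithm we follow the optimal controls along a segment of models.

**Theorem VI.1 (Quadratic regret).** Let $m,\widehat m\in\mathcal M$, $e=\widehat m-m$ and $\delta=\|e\|_1$. Then

$$\int\|u_{\widehat m}(x)-u_m(x)\|\,d\mu\le C\delta,\qquad \int R_m(x,u_{\widehat m}(x))\,d\mu\le C\delta^2. \tag{9}$$

Moreover, the linear functional $DF(m)[e]=\int\Psi_m[e](x,u_m(x))\,d\mu$ satisfies

$$|F(m+e)-F(m)-DF(m)[e]|\le C\|e\|_1^2. \tag{10}$$

*Proof sketch.* Put $W(x,\theta)=V_{m+\theta e}(x)$. By Lemma IV.3, $\partial_\theta W$ is a $C\delta$-Lipschitz function of $(x,\nabla_xW,\delta\theta)$. A derivative in $\theta$ can thus be exchanged for a derivative in $x$ while gaining a factor $\delta$. Two exchanges bound $\partial_\theta^2W$ by $C\delta^2(1+|\nabla_x^2W|)$, whose integral is controlled by semiconcavity. Appendix C carries this out with finite differences. ∎

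**Corollary VI.2 (Disturbances).** Let $m,\widehat m\in\mathcal M$ and $\delta=\|\widehat m-m\|_1$. Suppose the true state obeys

$$X_t=x+\int_0^t\big(f(r,X_r)+G(r,X_r)u_r\big)\,dr+Z_t,$$

where $Z$ is a continuous process independent of $x$, with $Z_0=0$. The expected cost of $u_{\widehat m}(x)$ exceeds that of the best controller that knows $m$ and the whole path $Z$ by at most $C(\delta^2+\mathbb E\sup_t|Z_t|^2)$.

*Proof.* Fix $Z$. Then $X-Z$ follows the model $m^Z$ obtained by shifting the state argument by $Z_t$, and by $Z_T$ in $g$. We have $m^Z\in\mathcal M$ and $\|m^Z-m\|_1\le C\sup_t|Z_t|$. Apply (9) with true model $m^Z$ and average over $Z$. ∎

## VII. FINITE-SAMPLE GUARANTEES

### A. PARAMETRIC MODELS

**Corollary VII.1.** Let $\vartheta\mapsto m_\vartheta\in\mathcal M$ be affine on a convex subset $\Theta$ of a Euclidean space. There is a constant $C'$, depending on the parametrization, such that every $\vartheta\in\Theta$ and every estimator $\widehat\vartheta\in\Theta$ satisfy

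$$\mathbb E\int R_{m_\vartheta}(x,u_{m_{\widehat\vartheta}}(x))\,d\mu\le C'\,\mathbb E|\widehat\vartheta-\vartheta|^2 .$$

The map $\vartheta\mapsto F(m_\vartheta)$ is differentiable in the interior of $\Theta$.

This is immediate from (9) and (10). Mean squared error $O(1/n)$ therefore gives regret $O(1/n)$, uniformly over $\Theta$. By the delta method, the plug-in estimate of the optimal value is asymptotically normal at interior parameters whenever $\widehat\vartheta$ is. With discrete actions, ties can destroy this regularity [16].

### B. NONPARAMETRIC MODELS

For $s>1$, let $\mathcal H^s$ consist of the time-independent models with $g=0$ in which each entry of $f,G,c$ has Hölder norm of order $s$ at most $L$. Thus derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and those of top order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

We use offline drift measurements and joint regression on action-affine features, both as in Hoischen et al. [15].

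**Assumption VII.2 (Data).** We observe $n$ i.i.d. triples $(x_i,a_i,y_i)$ with

$$y_i=\big(f(x_i)+G(x_i)a_i,\ c(x_i)\big)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid x_i,a_i]=0,\qquad|\varepsilon_i|\le2 .$$

For some $\kappa>0$, the density of $x_i$ lies in $[\kappa,1/\kappa]$, and $a_i\in\mathbb A$ satisfies $\operatorname{Cov}(a_i\mid x_i)\succeq\kappa I$.

Fix a bandwidth $h$ with $1/h\ge4$ an integer. Take a smooth partition of unity $\chi((\cdot-z)/h)$, $z\in h\mathbb Z^d$, supported in the cubes $Q_z=z+[-h,h]^d$. Let $\phi$ list the monomials of degree less than $s$. The learner proceeds as follows.

1. On each $Q_z$, regress $y_i$ on $(1,a_i)\otimes\phi((x_i-z)/h)$ by least squares.
2. Read off $f$ and $c$ from the action-independent block and $G$ from the action block of the drift. Glue the fits with the partition of unity to obtain $\widehat m$. If a Gram matrix is singular, set $\widehat m=0$.
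3. From the initial state $x$, apply $u_{\widehat m}(x)$.

Let $\mathfrak R_n$ be the minimax value of $\mathbb E\int R_m\,d\mu$ over $\mathcal H^s$ and the admissible noise laws. The infimum ranges over all learners, including those whose controllers are randomized and use the full observed state history. Costs are not observed during deployment.

**Theorem VII.3 (Minimax regret).** Under Assumption VII.2, the learner above, with a suitable $h$, has expected regret at most $Cr_n$ uniformly over $\mathcal H^s$, where

$$r_n=\begin{cases}(\log n/n)^{s/(2s+d)},&1<s\le2,\\[2pt] n^{-(2s-2)/(2s+d)},&s>2.\end{cases}$$

Conversely, let $\mathbb A$ be the unit ball, $\ell(a)=|a|^2/2$, $\mu$ uniform and $L\ge1$. For all large $n$, we have $\mathfrak R_n\ge r_n/C$ if $s\ne2$, and $\mathfrak R_n\ge n^{-2/(4+d)}/C$ if $s=2$.

*Proof sketch.* For $s\le2$ the linear bound (6) suffices. For $s>2$, inserting a sup-norm error into (9) would lose a logarithm. We instead split the estimation noise into small independent batches and apply (10) to each, so that the linear terms vanish in expectation. The lower bounds hide small slopes or narrow wells in the cost. See Appendices D and E. ∎

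**Remark VII.4 (Comparison with the simulation lemma).** The simulation lemma and optimal sup-norm regression [17] give $(\log n/n)^{s/(2s+d)}$. Theorem VII.3 shows that this is optimal for $s<2$ and polynomially suboptimal for every $s>2$. As $s$ grows, the optimal exponent tends to $1$ rather than $1/2$.

## VIII. EXAMPLES

Take $d=k=T=1$, $f=c=0$, $G=1$, $\mathbb A=[-1,1]$ and $\ell(a)=a^2/2$. Planning amounts to choosing an endpoint $y$ that minimizes $(y-x)^2/2+g(y)$.

**The exponent two is optimal.** Let $g=0$ and $\widehat g(y)=\delta\sin2\pi y$. The planned velocity is $-2\pi\delta\cos2\pi x+O(\delta^2)$. Under uniform $\mu$, the regret is of order $\delta^2$.

**The tail of $M$ is optimal.** Let $g(y)=\cos2\pi y$. From $x=0$ there are two optimal endpoints $\pm y_0$, with $0<y_0<1/2$. For small $x>0$ the optimal endpoint $y$ is near $y_0$, and going to $-y$ has regret $2xy$. Hence (8) forces $M(x)\ge2y/x$.

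**The density assumption cannot be dropped.** Let $x=0$, $g=\cos2\pi y+\delta\sin2\pi y$ and $\widehat g=\cos2\pi y-\delta\sin2\pi y$. The planned endpoint $\widehat y$ is near $y_0$, while $-\widehat y$ is cheaper by $2\delta\sin2\pi\widehat y$. The regret is of order $\delta$.

**Strong convexity cannot be dropped.** Let $\ell=0$, $g=\delta\sin2\pi y$ and $\widehat g=-g$. The regret is $2\delta$ from every state.

**General discrete-time systems behave differently.** Precede the third example by a step that sends every state to $0$. The regret is then of order $\delta$ for every initial law. Such a step cannot be inverted, so the costate equation cannot be run forward.

## IX. CONCLUSION

Certainty equivalence has quadratic expected regret in every smooth finite-horizon control-affine problem with a strongly convex action penalty and a bounded initial density. The required curvature follows from semiconcavity and the forward stability of the costate equation. Combined with local polynomial regression, the method attains the minimax rate for Hölder models, up to a logarithm at $s=2$.

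**Limitations and Open Questions**

*Horizon.* The constants come from Gronwall's inequality and grow rapidly with $T$. Bounds uniform in the horizon would need a stability assumption.

*Noise.* Corollary VI.2 pays additively for disturbances. We do not know whether regret against the best causal controller is $O(\delta^2)$ uniformly over all diffusion matrices.

*Logarithms.* We do not know whether the logarithm in Theorem V.2, or the one at $s=2$, is necessary.

*Known costs.* The lower bounds vary the cost. If the cost is known and only the dynamics are learned, faster rates may be possible.

*Computation.* The results assume that planning finds a global minimizer in the estimated model.

## APPENDIX

### A. COSTATE ESTIMATES

*Proof of Lemma IV.1.* Since $\mathbb A$ is bounded, (1) and Gronwall's inequality give $|p_t|,|p'_t|\le C$. Add and subtract the coefficients of $m$ evaluated along the primed trajectory. For almost every $t$,

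$$\begin{aligned}|\dot X_t-\dot X'_t|&\le C\big(|X_t-X'_t|+|u_t-u'_t|+\|m-m'\|_0\big),\\ |\dot p_t-\dot p'_t|&\le C\big(|X_t-X'_t|+|p_t-p'_t|+|u_t-u'_t|+\|m-m'\|_1\big).\end{aligned} \tag{11}$$

The first line uses only $\|m\|_1\le L$. Integrating it forward gives the first bound in (4), and then (6). We also have $|p_T-p'_T|\le L|X_T-X'_T|+\|m-m'\|_1$, so integrating the second line backward gives the second bound in (4). Finally,

$$|H_e(t,X_t,p_t,u_t)-H_e(t,X'_t,p'_t,u'_t)|\le C\|e\|_1|X_t-X'_t|+C\|e\|_0\big(|p_t-p'_t|+|u_t-u'_t|\big), \tag{12}$$

and $|e_g(X_T)-e_g(X'_T)|\le\|e\|_1|X_T-X'_T|$. Inserting (4) proves (5). ∎

*Proof of Lemma IV.2.* Put $z_t=G(t,X_t)^\top p_t$ and $v_t=\alpha(z_t)$. Strong convexity gives

$$\langle z_t,v_t-u_t\rangle+\ell(v_t)-\ell(u_t)\le-\tfrac\lambda2|\rho_t|^2 .$$

For $\tau\in(0,1]$, the control $u+\tau(v-u)$ lies in $\mathcal U$. Convexity of $\ell$ and the Lipschitz gradient of $\Phi_m$ yield

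$$V_m(x)\le J_m(x,u+\tau(v-u))\le J_m(x,u)-\tfrac{\lambda\tau}2\|\rho\|^2+C\tau^2\|\rho\|^2 .$$

Choose $\tau=\min\{1,\lambda/(4C)\}$. ∎

*Proof of Lemma IV.3.* Let $D(t)=|X_t-X'_t|+|p_t-p'_t|$. Since $\alpha$ is Lipschitz,

$$|u_t-u'_t|\le C\big(D(t)+\|m-m'\|_0\big)+|\rho_t|+|\rho'_t|. \tag{13}$$

Insert (13) in both lines of (11) and integrate both from time $0$. Gronwall's inequality gives

$$\sup_tD(t)\le C\big(D(0)+\|m-m'\|_1+\|\rho\|+\|\rho'\|\big).$$

Taking the $L^2$ norm of (13) proves (7). ∎

### B. QUADRATIC GROWTH AND REPLANNING

*Proof of Theorem V.1.* Write $V=V_m$.

**Touching paraboloids.** This step is a standard quantitative form of Alexandrov's theorem; compare [18, Ch. 6]. The function $\varphi=K|\cdot|^2/2-V$ is convex. Its distributional Laplacian $\nu$ is a nonnegative periodic measure with mass $Kd$ per unit cell. Define

$$\nu^*(x)=\sup_{r>0}\nu(B_r(x))/|B_r| .$$

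By periodicity, radii $r>1$ contribute at most a constant. The Hardy–Littlewood weak-type inequality, applied to the restriction of $\nu$ to $[-1,2]^d$, therefore gives $|\{x\in[0,1]^d:\nu^*(x)>\tau\}|\le C/\tau$.

Let $V$ be differentiable at $x$, and put $\psi(y)=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\ge0$. By Green's identity, the mean of $\psi$ over $\partial B_r(x)$ is

$$\int_0^r\frac{\nu(B_\tau(x))}{|\partial B_\tau|}\,d\tau\le\frac{\nu^*(x)r^2}{2d}.$$

If $|y-x|=r$, convexity bounds $\psi(y)$ by its mean over $B_r(y)$. Since $\psi\ge0$, this is at most $2^d$ times its mean over $B_{2r}(x)$. Hence $\psi(y)\le C\nu^*(x)|y-x|^2$, and

$$V(x+y)\ge V(x)+\langle\nabla V(x),y\rangle-C\nu^*(x)|y|^2\qquad(y\in\mathbb R^d). \tag{14}$$

**From regret to costate.** For any $u\in\mathcal U$,

$$V(x+y)\le J_m(x+y,u)\le J_m(x,u)+\langle p_0,y\rangle+C|y|^2 .$$

Subtracting (14) gives $\langle\nabla V(x)-p_0,y\rangle\le R_m(x,u)+C(1+\nu^*(x))|y|^2$. Optimizing over $y$,

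$$|\nabla V(x)-p_0|^2\le C(1+\nu^*(x))R_m(x,u).$$

The control $u_m(x)$ has zero residual and initial costate $\nabla V(x)$. Lemmas IV.2 and IV.3 now give (8) with $M=C(1+\nu^*)$. Set $M=\infty$ on the null set where $V$ is not differentiable. The tail bound follows from Assumption III.2. ∎

*Proof of Theorem V.2.* Fix $x$ and omit it from the notation. Let $u^\star=u_m(x)$, and let $u^j$ be the control that would be executed if no planning took place after $t_j$. Thus $\widehat u=u^S$.

**Hybrid models.** Fix $i\le S$. For $j\le i$, let $m^j$ agree with $m$ before time $t_j$ and with $\widehat m$ afterwards, including the terminal cost. Set $m^{i+1}=m$.

For $1\le j\le i$, the control $u^j$ minimizes $J_{m^j}$ among the controls that agree with $u^{j-1}$ before $t_j$. The control $u^0$ minimizes $J_{m^0}=J_{\widehat m}$. With $u^{-1}=u^\star$, we therefore have $J_{m^j}(u^j)\le J_{m^j}(u^{j-1})$ for $0\le j\le i$. Writing $E_j=J_{m^{j+1}}-J_{m^j}$ and telescoping,

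$$R_m(u^i)\le\sum_{j=0}^i\big[E_j(u^j)-E_j(u^\star)\big]. \tag{15}$$

**One window.** The difference $e^j=m^{j+1}-m^j$ is supported on the time window $I_j=[t_j,t_{j+1})$ for $j<i$, and on $I_i=[t_i,T]$ for $j=i$. Only $e^i$ has a terminal component. By (3),

$$E_j(u)=\int_0^1\Psi_{m^j+\theta e^j}[e^j](u)\,d\theta,$$

and every model in this integral is within $\delta$ of $m$ in $\|\cdot\|_1$. Put $w_j=|I_j|+\mathbf 1_{\{j=i\}}$. Using (4), and integrating (12) over $I_j$ only, gives

$$\big|E_j(u)-\Psi_m[e^j](u^\star)\big|\le C\delta\Big(w_j\big(\delta+\|u-u^\star\|\big)+\int_{I_j}|u_t-u^\star_t|\,dt\Big).$$

**Summation.** Apply this with $u=u^j$ and with $u=u^\star$. We have $\sum_jw_j=T+1$, and $u^j=u^i$ on $I_j$. So (15) yields

$$R_m(u^i)\le C\delta\Big(\delta+\max_{0\le j\le S}\|u^j-u^\star\|\Big),$$

with $C$ independent of the schedule. Let $\bar R=\max_iR_m(u^i)$. Boundedness of $\mathcal U$ gives $\bar R\le C\delta$. Theorem V.1 gives $\bar R\le C\delta^2+C\delta\sqrt{M\bar R}$, hence $\bar R\le CM\delta^2$. Finally,

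$$\int\min\{1/\delta,M\}\,d\mu\le1+\int_1^{1/\delta}\frac C\tau\,d\tau. \qquad ∎$$

### C. SMOOTHNESS OF THE AVERAGE VALUE

*Proof of Theorem VI.1.* For $\theta\in[0,1]$, the model $m_\theta=m+\theta e$ lies in $\mathcal M$. The function $W(x,\theta)=V_{m_\theta}(x)$ is Lipschitz by (2) and (6). For each $\theta$, it is differentiable in $x$ almost everywhere. At such points define

$$P_\theta(x)=\nabla_xW(x,\theta),\qquad \psi_\theta(x)=\Psi_{m_\theta}[e](x,u_{m_\theta}(x)).$$

The optimal control has zero residual and initial costate $P_\theta(x)$. Combining (7) with (5) gives

$$|\psi_\theta(x)-\psi_{\theta'}(x')|\le C\delta\big(|x-x'|+|P_\theta(x)-P_{\theta'}(x')|+\delta|\theta-\theta'|\big). \tag{16}$$

In particular, $\psi$ is a Lipschitz function of $(x,\theta,P_\theta(x))$ and is jointly measurable.

The function $\zeta\mapsto J_{m_\zeta}(x,u_{m_\theta}(x))-W(x,\zeta)$ is nonnegative and vanishes at $\zeta=\theta$. Hence $\partial_\theta W=\psi_\theta(x)$ almost everywhere. By Fubini's theorem, for almost every $x$,

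$$W(x,\theta')-W(x,\theta)=\int_\theta^{\theta'}\psi_\zeta(x)\,d\zeta . \tag{17}$$

**Variation in the state.** Let $\widetilde W$ be a mollification of $W(\cdot,\theta)$. The matrix $KI-\nabla^2\widetilde W$ is positive semidefinite, and its trace integrates to $Kd$ by periodicity. So $\int|\nabla^2\widetilde W|\,dx\le K(d+1)$. Letting the mollification vanish gives $\int|P_\theta(x+z)-P_\theta(x)|\,dx\le C|z|$. By (16), for every $\theta$,

$$\int|\psi_\theta(x+z)-\psi_\theta(x)|\,dx\le C\delta|z| . \tag{18}$$

**First exchange.** Let $w=W(\cdot,\theta')-W(\cdot,\theta)$. By (17) and (18),

$$\int|w(x+z)-w(x)|\,dx\le C\delta|z|\,|\theta'-\theta| .$$

Divide by $|z|$ and let $z\to0$ along each coordinate axis. Since $w$ is Lipschitz, dominated convergence gives

$$\int|P_{\theta'}-P_\theta|\,dx\le C\delta|\theta'-\theta| . \tag{19}$$

Together with (7) and Assumption III.2, this proves the first bound in (9).

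Next, $J_m-J_{\widehat m}=-\int_0^1\Psi_{m_\theta}[e]\,d\theta$ is $C\delta$-Lipschitz in $u$ by (5). Optimality of $u_{\widehat m}$ for $\widehat m$ therefore gives

$$R_m(x,u_{\widehat m})\le(J_m-J_{\widehat m})(x,u_{\widehat m})-(J_m-J_{\widehat m})(x,u_m)\le C\delta\|u_{\widehat m}-u_m\| .$$

Integrating proves the second bound in (9).

**Second exchange.** Insert (19) in (16) with $x'=x$ and $\theta'=0$. This gives $\int|\psi_\theta-\psi_0|\,dx\le C\delta^2$. By (17),

$$F(m+e)-F(m)-DF(m)[e]=\int_0^1\!\!\int(\psi_\theta-\psi_0)\,d\mu\,d\theta,$$

and (10) follows. ∎

### D. UPPER BOUND IN THEOREM VII.3

Regret is bounded by a constant, so we may assume that $n$ is large and discard events of probability $O(1/n)$. Put $N=nh^d$. For both bandwidths chosen below, $N$ grows polynomially in $n$.

**The regression error.** The regressors are bounded. Assumption VII.2 gives $\mathbb E[(1,a_i)(1,a_i)^\top\mid x_i]\succeq I/C$, so the expected Gram matrix on each $Q_z$ is at least $(N/C)I$. By the scalar and matrix Chernoff bounds [19], with probability at least $1-Ch^{-d}e^{-N/C}$, every $Q_z$ contains at most $CN$ points and every Gram matrix is at least $(N/C)I$. We condition on such a design.

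Each response enters each local coefficient with weight at most $C/N$. The fit reproduces the Taylor polynomials at $z$ of degree less than $s$, whose remainders on $Q_z$ are $O(h^s)$. Consequently,

$$\widehat m-m=b+\sum_i\zeta_i,\qquad \|b\|_j\le Ch^{s-j}\quad(j\in\{0,1,2\},\ j<s).$$

Here $b$ depends only on the design and the model. The term $\zeta_i$ is linear in $\varepsilon_i$, is supported in $x_i+[-2h,2h]^d$, and satisfies $\|\zeta_i\|_j\le Ch^{-j}/N$ for $j\le2$.

Split the samples into $B\le CN$ batches, each with at most one point from every cell of the grid $h\mathbb Z^d$. Let $\xi_l$ be the sum of the $\zeta_i$ in batch $l$, and put $\Xi_l=\xi_1+\dots+\xi_l$. The $\xi_l$ are independent and centered. Supports within a batch have bounded overlap, so

$$\|\xi_l\|_j\le Ch^{-j}/N\qquad(j\le2). \tag{20}$$

Each of the $O(h^{-d})$ local coefficients of $\Xi_l$ is a sum of at most $CN$ independent centered terms of size at most $C/N$. Hoeffding's maximal inequality gives

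$$\mathbb P\Big(\max_{l\le B}\max_{j\le2}h^j\|\Xi_l\|_j>t\Big)\le Ch^{-d}e^{-Nt^2/C}. \tag{21}$$

**The case $s\le2$.** By (6) and (21), the expected regret is at most

$$C\,\mathbb E\|\widehat m-m\|_0\le C\big(h^s+\sqrt{\log n/N}\big).$$

Take $h\asymp(\log n/n)^{1/(2s+d)}$.

**The case $s>2$.** Take $h\asymp n^{-1/(2s+d)}$, so that $N\asymp h^{-2s}$. Let $\tau$ be the first $l$ with $\max_jh^j\|\Xi_l\|_j>h^s\log n$, and let $\tau=B$ if there is none. Put $e=b+\Xi_\tau$. By (21), $\widehat m=m+e$ except with probability $O(1/n)$. By (20),

$$\|b+\Xi_{l\wedge\tau}\|_j\le Ch^{s-j}\log n\qquad(j\le2).$$

Since $s>2$, all models used below lie in $\mathcal M$ after enlarging $L$ by a fixed factor.

Let $u$ be optimal for $m+e$. By (5), the derivative of $\theta\mapsto J_{m+\theta e}(x,u)$ is $C\|e\|_0\|e\|_1$-Lipschitz on $[0,2]$. Hence

$$J_m(x,u)+J_{m+2e}(x,u)\le2V_{m+e}(x)+C\|e\|_0\|e\|_1 .$$

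Using $J_{m+2e}\ge V_{m+2e}$, we obtain

$$\int R_m(x,u_{m+e}(x))\,d\mu\le2F(m+e)-F(m+2e)-F(m)+Ch^{2s-1}\log^2n. \tag{22}$$

Fix $q\in\{1,2\}$. Apply (10) to the step from $m$ to $m+qb$, and then to each step of the sequence $m+qb+q\Xi_{l\wedge\tau}$. The event $\{\tau\ge l\}$ and the base point of step $l$ are determined by earlier batches. Since $\xi_l$ is centered and independent of these, the linear term of step $l$ has mean zero. By (20),

$$\big|\mathbb EF(m+qe)-F(m)-q\,DF(m)[b]\big|\le C\|b\|_1^2+\frac{CB}{h^2N^2}\le Ch^{2s-2}.$$

In the expectation of (22), the terms $F(m)$ and $DF(m)[b]$ cancel. The remainder is $O(h^{2s-2})$, as claimed. ∎

### E. LOWER BOUNDS IN THEOREM VII.3

Set $f=0$, and let $G$ be the constant matrix whose only nonzero entry is $G_{11}=1$. The drift is observed without noise. The cost observation takes the values $\pm1$ with mean $c(x_i)$, where $|c|\le1/2$. For two such costs, the laws of the data satisfy

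$$\mathrm{KL}\le Cn\int(c-c')^2\,dx. \tag{23}$$

All instances have the same dynamics. Any controller therefore produces a control that is a function of $x$, the data and its own randomness.

Partition the unit cube into cells of side $h$ with centers $z_j$. Below, $\beta$ is smooth and supported in $(-1/2,1/2)^d$. The constant $\eta>0$ is small enough that all the costs belong to $\mathcal H^s$. We use Assouad's and Fano's methods [20, Ch. 2].

**The case $s\ge2$.** Choose $\beta(y)=y_1$ on $[-1/4,1/4]^d$ and $h\asymp n^{-1/(2s+d)}$. For signs $\omega_j$, let

$$c_\omega=\eta h^s\sum_j\omega_j\,\beta((\cdot-z_j)/h),\qquad\gamma=\eta h^{s-1}.$$

Fix $x\in z_j+[-h/8,h/8]^d$, and let $\omega'$ be $\omega$ with sign $j$ flipped.

The function $c_\omega+c_{\omega'}$ vanishes on cell $j$ and is $O(\eta h^s)$ elsewhere. Leaving the cell requires $\|u\|^2\ge9h^2/(64T)$. Since $s\ge2$, for small $\eta$ every control satisfies

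$$J_\omega(x,u)+J_{\omega'}(x,u)=\|u\|^2+\int_0^T(c_\omega+c_{\omega'})(X_t)\,dt\ge0 .$$

On the other hand, consider the constant control with first component $-\omega_j\gamma T/2$ and all others zero. For small $\eta$, it is admissible and keeps the state in the region where $c_\omega$ is affine. Its cost is $Tc_\omega(x)-\gamma^2T^3/8$. The same construction applies to $\omega'$, and $c_\omega(x)+c_{\omega'}(x)=0$. Hence, for all $u$,

$$R_\omega(x,u)+R_{\omega'}(x,u)\ge\gamma^2T^3/4 .$$

By (23), the divergence between the two data laws is at most $C\eta^2$. For small $\eta$, Pinsker's inequality bounds their total variation distance by $1/2$. Regrets are nonnegative, so

$$\mathbb E_\omega R_\omega+\mathbb E_{\omega'}R_{\omega'}\ge\gamma^2T^3/8 .$$

Average over uniform $\omega$ and integrate over the eligible states, which have measure $4^{-d}$. This gives $\mathfrak R_n\ge h^{2s-2}/C$.

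**The case $1<s<2$.** Choose $0\le\beta\le1$ with $\beta=1$ on $[-1/4,1/4]^d$, and set

$$h\asymp(\log n/n)^{1/(2s+d)},\qquad\Delta=\eta h^s,\qquad q=\big\lfloor T\sqrt\Delta/(2h)\big\rfloor .$$

Since $s<2$, we have $\log q\ge(\log n)/C$ for large $n$, with $C$ independent of $\eta$.

Group the cells into rows of $q$ consecutive cells along the first axis, discarding incomplete rows. Each row has length between $T\sqrt\Delta/4$ and $T\sqrt\Delta/2$. Independently in each row, choose one cell uniformly and place the well $-\Delta\beta((\cdot-z_j)/h)$ in it. Let $c$ be the sum of these wells.

Fix $x$ in a row, with its last $d-1$ coordinates within $h/4$ of the row's axis. For large $n$, such states have measure at least $2^{-d}$. A controller that knows $c$ can reach the bottom of the well by time $T/2$ at speed at most $\sqrt\Delta$, and then stay there. Thus

$$V_m(x)\le T\Delta/4-T\Delta/2=-T\Delta/4 .$$

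Now consider any control. If its trajectory gets farther than $2T\sqrt\Delta$ from $x$, the action penalty exceeds $T\Delta$ and the total cost is nonnegative. Otherwise the trajectory meets only rows from a set of at most 18 that is determined by $x$. In both cases,

$$J_m(x,u)\ge-\Delta\sum_{\text{these rows}}\int_0^T\mathbf 1\{X_t\text{ lies in the chosen cell of the row}\}\,dt .$$

Fix $t$ and one of these rows, and condition on the wells in all other rows. The point $X_t$ is then a guess among $q$ equally likely hypotheses. By (23), their pairwise divergences are at most $C\eta^2\log n$. Fano's inequality bounds the probability of a correct guess by

$$\frac{C\eta^2\log n+\log2}{\log q}\le\frac1{144}$$

for small $\eta$ and large $n$. Hence $\mathbb EJ_m(x,u)\ge-T\Delta/8$, and the expected regret at $x$ is at least $T\Delta/8$. Integrating over $x$ gives $\mathfrak R_n\ge h^s/C$. ∎
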